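\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}
\usepackage[margin=1.05in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\bm{\delta}}

\title{On the Convergence of Loopless SARAH: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Li, Ma and Giannakis that loopless SARAH (L2S) converges on an average of $n$ convex $L$-smooth losses for every step size below $1/L$. Existing proofs estimate the mean square error of the gradient estimator and couple it with a second estimate for the estimator's norm. We follow a single scalar instead, a lower bound on the decrease of the objective. One application of cocoercivity bounds this scalar by an affine function of the sampled gradient difference, so that only the mean of that difference has to be computed. The theorem follows for the whole range of parameters and with no loss in the constants. The same calculation also yields the nonconvex and strongly convex theorems for L2S.
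\end{abstract}

\section{Introduction}
We study the empirical risk minimization problem
\begin{equation}\label{eq.prob}
\min_{\bx\in\mathbb{R}^d} F(\bx):=\frac1n\sum_{i\in[n]} f_i(\bx),
\end{equation}
where $[n]:=\{1,\dots,n\}$, the losses $f_i$ are smooth, and $F^*:=\inf F$ is finite.

Gradient descent pays for $n$ component gradients per step. Stochastic gradient descent pays for one, but its noise slows convergence. Variance reduction methods such as SVRG \cite{svrg}, SARAH \cite{sarah} and SPIDER \cite{spider} combine many cheap steps with an occasional exact \emph{snapshot gradient}. We compare methods in the usual way.

\begin{definition}
A random point $\bx$ is $\epsilon$-accurate if $\E\|\nabla F(\bx)\|^2\le\epsilon$. The complexity of a method is the expected number of component gradients it evaluates to produce such a point.
\end{definition}

Li, Ma and Giannakis \cite{l2s} introduced L2S, a version of SARAH in which a coin toss decides when to take a snapshot. The method was proposed independently under the name PAGE \cite{page}. The main theorem of \cite{l2s}, their Theorem 1, says that on convex problems L2S converges for any step size $\eta<1/L$, however large $n$ is. The simplest earlier proof we know is the Lyapunov argument of Condat and Richt\'arik \cite{cr}. Both proofs are built around the mean square error (MSE) of the gradient estimator. Our contributions are as follows.

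\begin{itemize}
\item \textbf{A proof with no variance calculation:} We prove the convex theorem at full strength from one scalar inequality (Lemma \ref{lem.c}) and a telescoping sum. The only outside facts are the descent inequality and cocoercivity, which the earlier proofs also use. The whole argument is in Appendices \ref{app.lem} and \ref{app.thm}.
\item \textbf{The other two regimes:} Changing one inequality gives the nonconvex theorem of \cite{l2s}. Applying Lemma \ref{lem.c} between snapshots gives the strongly convex theorem.
\end{itemize}

\textbf{Notation.} Vectors are bold, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. For iterates $\bx_t$ and gradient estimates $\bv_t$, we write
\[
\bg_t:=\nabla F(\bx_t),\quad G_t:=\E\|\bg_t\|^2,\quad V_t:=\E\|\bv_t\|^2,\quad \Delta:=F(\bx_0)-F^*,\quad \alpha:=\frac{\eta L}{2-\eta L}.
\]

\section{Preliminaries}
Each result uses some of the following assumptions, numbered as in \cite{l2s}.

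\begin{assumption}\label{as.1} Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^d$. \end{assumption}
\begin{assumption}\label{as.2} Every $f_i$ is convex. \end{assumption}
\begin{assumption}\label{as.3} The average $F$ is $\mu$-strongly convex, with $\mu>0$. \end{assumption}
\begin{assumption}\label{as.4} Every $f_i$ is $\mu$-strongly convex, with $\mu>0$. \end{assumption}

Assumption \ref{as.4} implies Assumptions \ref{as.2} and \ref{as.3}. In the strongly convex case we put $\kappa:=L/\mu\ge1$.

\subsection{Recap of L2S}
\textbf{The Algorithm.} Fix $\bx_0$, a step size $\eta>0$, a parameter $m\ge1$ and a horizon $T\ge1$. L2S sets $\bv_0=\bg_0$ and iterates $\bx_{t+1}=\bx_t-\eta\bv_t$, where for $t\ge1$
\begin{equation}\label{eq.v}
\bv_t=\begin{cases}\bg_t & \text{w.p. } 1/m \quad\text{(snapshot step)},\\ \bv_{t-1}+\bd_t & \text{w.p. } 1-1/m\quad\text{(recursive step)},\end{cases}
\qquad \bd_t:=\nabla f_{i_t}(\bx_t)-\nabla f_{i_t}(\bx_{t-1}).
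\end{equation}
The index $i_t$ is uniform on $[n]$, and the output $\bx_a$ is drawn uniformly from $\bx_1,\dots,\bx_T$. All draws are independent. The vectors $\bx_t$, $\bg_t$ and $\bv_{t-1}$ are determined before the coin and the index of iteration $t$ are drawn. Writing $\E_{i_t}$ for the average over $i_t$ with the past held fixed, we therefore have
\begin{equation}\label{eq.mean}
\E_{i_t}[\bd_t]=\bg_t-\bg_{t-1}.
\end{equation}

\textbf{Earlier Analyses for Convex Problems.} Nguyen et al.\ \cite{sarah} write the MSE of SARAH as a sum of conditional variances and bound this sum by the decrease of $V_t$; see \cite{note9} for a recent exposition. The proof in \cite{l2s} repeats that argument conditionally on the time of the last snapshot, averages over this time, and exchanges a double sum. Condat and Richt\'arik \cite[Theorem 2.3]{cr} avoid the conditioning. They derive one-step recursions for the MSE and for $V_t$, and combine them in a Lyapunov function with four terms.

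\textbf{Earlier Analyses for Nonconvex Problems.} For step sizes of order $1/(L\sqrt m)$, the MSE recursion alone is enough, and short proofs are known \cite{page,short,note3}. These proofs do not reach step sizes of order $1/L$ for \eqref{eq.v} when $m$ is large.

\textbf{Earlier Analyses for Strongly Convex Problems.} Under Assumptions \ref{as.1}--\ref{as.3}, the complexity in \cite{l2s} is ${\cal O}((n+\kappa^2)\ln(1/\epsilon))$, and $\kappa^2$ improves to $\kappa$ under Assumption \ref{as.4}. The better bound was later obtained without Assumption \ref{as.4}, for SARAH restarted at its last iterate \cite{bg} and for PAGE \cite{cr}.

\section{Loopless SARAH without the MSE}
For a weight $\gamma\ge1/2$, define the \emph{gain} of iteration $t$ by
\begin{equation}\label{eq.Q}
Q_t:=\langle\bg_t,\bv_t\rangle-\gamma\|\bv_t\|^2 .
\end{equation}
In terms of the gain, the descent inequality \eqref{eq.f1} for $F$ reads
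\begin{equation}\label{eq.descent}
F(\bx_t)-F(\bx_{t+1})\ \ge\ \eta Q_t+\eta\Big(\gamma-\frac{\eta L}{2}\Big)\|\bv_t\|^2 .
\end{equation}
For $\eta\le1/L$ the last term is nonnegative, so the gains sum to at most $\Delta/\eta$. A snapshot step has gain $(1-\gamma)\|\bg_t\|^2$. It remains to see what a recursive step does to the gain. Theorems \ref{thm.c}--\ref{thm.sc} below correspond to the theorems with the same numbers in \cite{l2s}, and their proofs are in the Appendix.

\subsection{L2S for Convex Problems}\label{sec.c}
With convex losses, a recursive step does not lower the expected gain, apart from a term that telescopes.

\begin{lemma}\label{lem.c}
Let Assumptions \ref{as.1} and \ref{as.2} hold, let $\eta\le1/L$, and take $\gamma=1/(2-\eta L)$. If step $t$ is recursive, then
\[
\E_{i_t}[Q_t]\ \ge\ Q_{t-1}+\tfrac12\big(\|\bg_t\|^2-\|\bg_{t-1}\|^2\big).
\]
\end{lemma}

The reason is a cancellation. Moving along $-\bv_{t-1}$ lowers the inner product of the gradient with $\bv_{t-1}$. The correction $\bd_t$ shortens the direction, which lowers the penalty in \eqref{eq.Q}. With this $\gamma$, the second effect pays for the first on average.

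\begin{theorem}\label{thm.c}
Let Assumptions \ref{as.1} and \ref{as.2} hold, and let $\eta<1/L$. For all $m\ge1$ and $T\ge1$,
\begin{equation}\label{eq.main}
(1-\alpha)\sum_{t=0}^T G_t\ \le\ \frac{2\Delta}{\eta}+(m-1)\,\alpha\,\|\nabla F(\bx_0)\|^2 .
\end{equation}
In particular, whenever $0<C_\eta\le1-\frac{\eta L}{2-\eta L}$,
\[
\E\|\nabla F(\bx_a)\|^2\ \le\ \frac{2\,[F(\bx_0)-F^*]}{\eta TC_\eta}+\frac{m\eta L\,\|\nabla F(\bx_0)\|^2}{TC_\eta}.
\]
\end{theorem}

As in \cite{l2s}, the corollaries treat $L$, $\Delta$ and $\|\nabla F(\bx_0)\|$ as constants.

\begin{corollary}\label{cor.1}
In Theorem \ref{thm.c}, fix $\eta L\in(0,1)$ and let $m={\cal O}(n)$, for instance $m=\Theta(\sqrt n)$ or $m=\Theta(n)$. The rate is ${\cal O}(m/T)$ and the complexity is ${\cal O}(n+n/\epsilon)$.
\end{corollary}

\begin{corollary}\label{cor.2}
In Theorem \ref{thm.c}, let $m=\Theta(n)$ and $\eta=\Theta(1/(L\sqrt m))$, with $\eta L$ bounded away from $1$. The rate is ${\cal O}(\sqrt n/T)$ and the complexity is ${\cal O}(n+\sqrt n/\epsilon)$.
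\end{corollary}

\subsection{L2S for Nonconvex Problems}\label{sec.nc}
Without convexity, a recursive step can lose an additional amount of order $\eta^2$.

\begin{lemma}\label{lem.nc}
Let Assumption \ref{as.1} hold, and take $\gamma=1/2$. If step $t$ is recursive, then
\[
\E_{i_t}[Q_t]\ \ge\ Q_{t-1}+\tfrac12\big(\|\bg_t\|^2-\|\bg_{t-1}\|^2\big)-\tfrac12\eta^2L^2\|\bv_{t-1}\|^2 .
\]
\end{lemma}

For small steps, the last term of \eqref{eq.descent} covers this loss.

\begin{theorem}\label{thm.nc}
If Assumption \ref{as.1} holds and $(m-1)\eta^2L^2+\eta L\le1$, then
\[
\E\|\nabla F(\bx_a)\|^2\le\frac{2\,[F(\bx_0)-F^*]}{\eta T}.
\]
\end{theorem}

The range $\eta\le\frac{\sqrt{4m+1}-1}{2mL}$ of \cite{l2s} is equivalent to $m\eta^2L^2+\eta L\le1$, so it is covered. The bound in \cite{l2s} has an extra term in $\|\nabla F(\bx_0)\|^2$, which is known to be unnecessary \cite{page,short}.

\begin{corollary}\label{cor.3}
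In Theorem \ref{thm.nc}, let $m=\Theta(n)$ and $\eta=\Theta(1/(L\sqrt m))$, for instance $\eta=1/(2L\sqrt m)$. The rate is ${\cal O}(\sqrt n/T)$ and the complexity is ${\cal O}(n+\sqrt n/\epsilon)$.
\end{corollary}

\subsection{L2S for Strongly Convex Problems}\label{sec.sc}
The variant L2S-SC of \cite{l2s} makes two changes to L2S. At a snapshot step it first overwrites $\bx_t$ by $\bx_{t-1}$. It also stops once the $S$-th snapshot step is complete, not counting the initialization. Its output is thus $\bx_T=\by_S-\eta\nabla F(\by_S)$, where $\by_s$ is the point of the $s$-th snapshot and $\by_0=\bx_0$.

Let $\theta$ be any of the following numbers whose assumptions hold:
\begin{equation}\label{eq.theta}
\theta=\begin{cases}
1-\eta L(2-\eta L)/\kappa^2\quad\text{or}\quad 1-\eta L(2-\eta L)/\kappa & \text{under Assumptions \ref{as.1}--\ref{as.3}},\\
1-2\eta L/(1+\kappa) & \text{under Assumptions \ref{as.1} and \ref{as.4}}.
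\end{cases}
\end{equation}
The first and third values are those of \cite{l2s}. For $\eta\le1/L$, all three satisfy $(1-\eta L)^2\le\theta<1$. We first describe a run between two snapshots.

\begin{lemma}\label{lem.sc}
Let $\eta\le1/L$, and let $\theta$ be as in \eqref{eq.theta}. Start from any fixed $\bx_0$ with $\bv_0=\bg_0$, and take only recursive steps. Then $G_1\le G_0$, and
\[
G_k\le\big(2\alpha+2(1-\alpha)\theta^k\big)G_0\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{theorem}\label{thm.sc}
Let $\eta<2/(3L)$ and $m>1$, and let $\theta$ be as in \eqref{eq.theta}. The output of L2S-SC satisfies $\E\|\nabla F(\bx_T)\|^2\le\lambda^S\|\nabla F(\bx_0)\|^2$, where
\[
\lambda:=\frac{2\eta L}{2-\eta L}+\frac{2+2\eta L}{m-1}\cdot\frac{\theta(1-\frac1m)}{1-\theta(1-\frac1m)} .
\]
\end{theorem}

\begin{corollary}\label{cor.4}
Let Assumptions \ref{as.1}--\ref{as.3} hold and fix $\eta L\in(0,2/3)$. If $m=c\kappa$ with a large enough constant $c$, depending only on $\eta L$, then L2S-SC has complexity ${\cal O}((n+\kappa)\ln(1/\epsilon))$.
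\end{corollary}

\section{Discussions}
\subsection{Comparison with Earlier Proofs}
The analysis in \cite{cr} also covers weakly convex losses and arbitrary $\bv_0$. For a fair comparison, the table lists only steps that remain after it is specialized to Theorem \ref{thm.c}.

\begin{center}
\begin{tabular}{lccc}
\toprule
Step & \cite{l2s} & \cite{cr} & Here\\
\midrule
Descent inequality, cocoercivity and telescoping & yes & yes & yes\\
Rewriting the descent inequality in terms of the MSE & yes & yes & no\\
Variance decomposition of the estimator's error & yes & yes & no\\
Coupling two recursions, for the MSE and for $V_t$ & yes & yes & no\\
Conditioning on the last snapshot, and a double sum & yes & no & no\\
The bound $\|\nabla F\|^2\le2L(F-F^*)$ & no & yes & no\\
\bottomrule
\end{tabular}
\end{center}

The saving has two sources. First, the gain already appears in the descent inequality, so nothing has to be converted into an error and back. Second, the only square in the gain is $\|\bv_t\|^2$, and cocoercivity bounds it by an affine function of $\bd_t$ for every sampled index. After that, \eqref{eq.mean} is all we need to know about the sampling.

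\subsection{What Is Shared with Earlier Work}
The proofs are linked by the identity
\[
\|\bg_t\|^2-2Q_t=\|\bg_t-\bv_t\|^2+\alpha\|\bv_t\|^2\qquad\text{for }\gamma=1/(2-\eta L),
\]
which our argument does not use. The right side is implicit in the MSE bound of \cite{sarah}, and it is the part of the Lyapunov function of \cite{cr} that depends on $\bv_t$. The quantity that telescopes is therefore a known one, and the proof in \cite{cr} gives the same constants as \eqref{eq.main}. Our contribution is the direct derivation through the gain.

Our claim of a simpler proof concerns Theorem \ref{thm.c}. Taken alone, the proof of Theorem \ref{thm.nc} is about as long as the one in \cite{short}. The geometric decay of $V_k$ used for Lemma \ref{lem.sc} is due to \cite{sarah}. The use of strong monotonicity to get $\kappa$ in place of $\kappa^2$ in that decay appears in \cite{bg}. We reprove both for completeness.

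\section{Conclusions and Future Work}
The convergence of L2S on convex problems follows from one observation: up to a telescoping term, a recursive step does not lower the expected gain. The nonconvex and strongly convex guarantees follow from the same calculation. It would be interesting to find an equally direct argument for proximal variants, where the displacement is no longer a multiple of $\bv_t$ and the cancellation in Lemma \ref{lem.c} does not apply as it stands.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Useful Facts}
The following textbook inequalities hold for all $\bx,\by\in\mathbb{R}^d$ \cite[Lemma 1.2.3 and Section 2.1]{nesterov}. If $\nabla f$ is $L$-Lipschitz, then
\begin{equation}\label{eq.f1}
f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2 .
\end{equation}
If $f$ is also convex, then its gradient is cocoercive:
\begin{equation}\label{eq.f2}
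\|\nabla f(\by)-\nabla f(\bx)\|^2\le L\,\langle\nabla f(\by)-\nabla f(\bx),\by-\bx\rangle .
\end{equation}
Two more are needed only in Appendix \ref{app.sc}. If $f$ is moreover $\mu$-strongly convex, then
\begin{align}
\langle\nabla f(\by)-\nabla f(\bx),\by-\bx\rangle&\ge\mu\|\by-\bx\|^2,\label{eq.f3}\\
(\mu+L)\langle\nabla f(\by)-\nabla f(\bx),\by-\bx\rangle&\ge\mu L\|\by-\bx\|^2+\|\nabla f(\by)-\nabla f(\bx)\|^2.\label{eq.f4}
\end{align}

\section{Technical Proofs in Section \ref{sec.c}}
\subsection{Proof of Lemma \ref{lem.c}}\label{app.lem}
Write $\bv=\bv_{t-1}$ and $\bd=\bd_t$. Since $\bx_t-\bx_{t-1}=-\eta\bv$, inequality \eqref{eq.f2} for $f_{i_t}$ gives $\|\bd\|^2\le-\eta L\langle\bd,\bv\rangle$. As $\gamma(2-\eta L)=1$, this is the same as
\begin{equation}\label{eq.key}
\gamma\|\bv+\bd\|^2\le\gamma\|\bv\|^2+\langle\bd,\bv\rangle .
\end{equation}
Hence
\begin{equation}\label{eq.affine}
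Q_t=\langle\bg_t,\bv+\bd\rangle-\gamma\|\bv+\bd\|^2\ \ge\ \langle\bg_t-\bd,\bv\rangle-\gamma\|\bv\|^2+\langle\bg_t,\bd\rangle .
\end{equation}
The right side is affine in $\bd$, so averaging over $i_t$ replaces $\bd$ by $\bg_t-\bg_{t-1}$:
\[
\E_{i_t}[Q_t]\ \ge\ Q_{t-1}+\langle\bg_t,\bg_t-\bg_{t-1}\rangle\ \ge\ Q_{t-1}+\tfrac12\big(\|\bg_t\|^2-\|\bg_{t-1}\|^2\big).
\]
The last step uses $\langle\bg_t,\bg_{t-1}\rangle\le\frac12\|\bg_t\|^2+\frac12\|\bg_{t-1}\|^2$. \qed

\subsection{Proof of Theorem \ref{thm.c}}\label{app.thm}
Take $\gamma=1/(2-\eta L)=(1+\alpha)/2$ and put $R_t:=\frac12G_t-\E Q_t$. Then $R_0=(\gamma-\frac12)G_0$. Also $R_t\ge0$, because $\langle\bg_t,\bv_t\rangle\le\frac12\|\bg_t\|^2+\frac12\|\bv_t\|^2$ and $\gamma\ge\frac12$. For $t\ge1$, averaging over the coin in \eqref{eq.v} and using Lemma \ref{lem.c} gives
\[
m\,\E Q_t\ \ge\ (1-\gamma)G_t+(m-1)\big[\E Q_{t-1}+\tfrac12(G_t-G_{t-1})\big],
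\]
that is,
\begin{equation}\label{eq.tele}
(1-\gamma)G_t\ \le\ \E Q_t+(m-1)(R_{t-1}-R_t).
\end{equation}
Sum over $t=1,\dots,T$, add the equality $(1-\gamma)G_0=Q_0$, and use $\sum_{t=0}^TQ_t\le\Delta/\eta$ from \eqref{eq.descent}:
\[
(1-\gamma)\sum_{t=0}^TG_t\ \le\ \frac\Delta\eta+(m-1)\Big(\gamma-\frac12\Big)G_0 .
\]
Doubling gives \eqref{eq.main}. The second claim follows because $\E\|\nabla F(\bx_a)\|^2=\frac1T\sum_{t=1}^TG_t$ and $\alpha\le\eta L$. \qed

\subsection{Proof of Corollaries \ref{cor.1} and \ref{cor.2}}\label{app.cost}
The expected cost of L2S is at most $n+(n/m+2)T$. In both corollaries $C_\eta=1-\eta L$ is admissible and bounded away from zero. Theorem \ref{thm.c} then gives the rates ${\cal O}(m/T)$ and ${\cal O}(\sqrt m/T)$. It suffices to take $T={\cal O}(1+m/\epsilon)$ and $T={\cal O}(1+\sqrt m/\epsilon)$, respectively. \qed

\section{Technical Proofs in Section \ref{sec.nc}}
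\subsection{Proof of Lemma \ref{lem.nc}}
In the notation of Appendix \ref{app.lem}, Assumption \ref{as.1} gives $\|\bd\|\le\eta L\|\bv\|$. So for $\gamma=\frac12$, inequality \eqref{eq.key} holds with $\frac12\eta^2L^2\|\bv\|^2$ added on the right, and \eqref{eq.affine} holds with this term subtracted. Now average over $i_t$ as before. \qed

\subsection{Proof of Theorem \ref{thm.nc} and Corollary \ref{cor.3}}
Take $\gamma=\frac12$ and again put $R_t=\frac12G_t-\E Q_t\ge0$. This time $R_0=0$. With Lemma \ref{lem.nc} in place of Lemma \ref{lem.c}, the right side of \eqref{eq.tele} acquires the term $\frac12(m-1)\eta^2L^2V_{t-1}$, which is at most $\frac12(1-\eta L)V_{t-1}$. Summing as before, and using $\eta L\le1$ and \eqref{eq.descent}, we get
\[
\frac12\sum_{t=0}^TG_t\ \le\ \sum_{t=0}^T\Big(\E Q_t+\frac{1-\eta L}{2}V_t\Big)\ \le\ \frac\Delta\eta .
\]
This proves the theorem. The corollary follows from the cost bound in Appendix \ref{app.cost} with $T={\cal O}(1+\sqrt m/\epsilon)$. \qed

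\section{Technical Proofs in Section \ref{sec.sc}}\label{app.sc}
Throughout this section $\gamma=1/(2-\eta L)=(1+\alpha)/2$.

\subsection{Proof of Lemma \ref{lem.sc}}
We first show that $V_k\le\theta V_{k-1}$. Write $\bv=\bv_{k-1}$ and $\bd=\bd_k$.

\textbf{Case 1: Assumptions \ref{as.1}--\ref{as.3}.} By \eqref{eq.mean} and \eqref{eq.f3} for $F$, we have $\E_{i_k}\langle\bd,\bv\rangle\le-\eta\mu\|\bv\|^2$. Then \eqref{eq.key} gives $V_k\le(1-\eta L(2-\eta L)/\kappa)V_{k-1}$. Since $\kappa\ge1$, this covers both values of $\theta$.

\textbf{Case 2: Assumptions \ref{as.1} and \ref{as.4}.} By \eqref{eq.f4} for $f_{i_k}$ and $\eta(\mu+L)\le2$, we have $2\langle\bd,\bv\rangle\le-\frac{2\eta L}{1+\kappa}\|\bv\|^2-\|\bd\|^2$. This says that $\|\bv+\bd\|^2\le\theta\|\bv\|^2$.

In both cases $V_k\le\theta^kG_0$. Since $\bg_1=\E\bv_1$, Jensen's inequality gives $G_1\le V_1\le G_0$. Next, sum Lemma \ref{lem.c} over the first $k$ steps and use $\langle\bg_k,\bv_k\rangle\le\frac14\|\bg_k\|^2+\|\bv_k\|^2$:
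\[
(1-\gamma)G_0+\tfrac12(G_k-G_0)\ \le\ \E Q_k\ \le\ \tfrac14G_k+(1-\gamma)V_k .
\]
This rearranges to $G_k\le2\alpha G_0+2(1-\alpha)V_k$. The lemma follows since $\alpha\le1$. \qed

\subsection{Proof of Theorem \ref{thm.sc}}
Put $p=1/m$ and $h=\eta L$. Let $K$ be the number of recursive steps between snapshots $s$ and $s+1$. It is independent of $\by_s$ and of the sampled indices, and $\mathbb{P}(K=k)=p(1-p)^k$ for $k\ge0$. Set
\[
u:=\E\,\theta^K=\frac{p}{1-(1-p)\theta},\qquad\text{so that}\qquad p\ge(1-\theta)u\quad\text{and}\quad\lambda=2\alpha+2(1+h)\theta u .
\]
Because of the overwrite, $\by_{s+1}$ is iterate number $K$ of the run in Lemma \ref{lem.sc} started at $\by_s$.\footnote{The proof in \cite{l2s} uses the exponent $K+1$ for this iterate. The calculation here shows that the constant $\lambda$ stated there is nevertheless valid.} When $K=0$, the factor in the lemma is $2$ while the true factor is $1$, which saves $p$ in the average over $K$. Hence $\E\|\nabla F(\by_{s+1})\|^2\le\lambda'\,\E\|\nabla F(\by_s)\|^2$, where
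\[
\lambda':=2\alpha+2(1-\alpha)u-p\ \le\ 2\alpha+(1-2\alpha+\theta)u .
\]
To obtain $\lambda'\le\lambda$, it suffices to check that $1-2\alpha\le(1+2h)\theta$. Using $\theta\ge(1-h)^2$ and $2\alpha=h/(1-h/2)\ge h+h^2/2$, we find
\[
(1+2h)\theta-(1-2\alpha)\ \ge\ 2\alpha-3h^2+2h^3\ \ge\ h\big(1-\tfrac52h+2h^2\big)\ >\ 0,
\]
since the last quadratic has negative discriminant. Iterating gives $\E\|\nabla F(\by_S)\|^2\le\lambda^S\|\nabla F(\bx_0)\|^2$. Finally, $\|\nabla F(\bx_T)\|\le\|\nabla F(\by_S)\|$, by the inequality $G_1\le G_0$ of Lemma \ref{lem.sc} applied at $\by_S$. \qed

\subsection{Proof of Corollary \ref{cor.4}}
Take $\theta=1-h(2-h)/\kappa$ and $m=c\kappa$. Then $u\le p/(1-\theta)\le1/(ch)$, so $\lambda\le2\alpha+4/(ch)$. Since $h<2/3$, we have $2\alpha<1$, and a large enough $c$ makes this bound a constant below $1$. Thus $S={\cal O}(\ln(1/\epsilon))$ snapshots suffice. As $\E K=m-1$, the expected cost is $n+S\big(n+2(m-1)\big)$. \qed

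\end{document}
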